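# Planar Topology Preserving Networks with Exactly Prescribed Winning Probabilities and Asymptotically Minimal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study two-dimensional networks that select the winning neuron by the plain nearest neighbor rule. The input density is measurable and lies between positive constants on a planar convex body $\Omega$. The target probabilities come from a continuous positive density on the neural coordinates. We prove that every sufficiently large network has weights that produce the targets exactly and approximate a given homeomorphism matching the two densities. Outside an arbitrarily small fraction of the neurons, the cells are nearly regular hexagons with the adjacency of the neural lattice. As a consequence, the least mean square error of an exactly equiprobable nearest neighbor quantizer with $N$ levels is asymptotic to $5|\Omega|/(18\sqrt3\,N)$, and no other equiprobable winner rule has a smaller constant. In one dimension such quantizers can fail to exist for infinitely many $N$. The results concern existence and optimality; convergence of a learning law is not claimed.

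## I. INTRODUCTION

A self-organizing feature map is expected to do three things [2], [3]. Its neurons should win with equal, or otherwise prescribed, probabilities. Neighboring neurons should respond to neighboring inputs. The winner's weight should be close to the input.

Choi and Horowitz [1] asked for the first two properties under the unmodified nearest neighbor rule. Their network is one-dimensional, and their convergence theorem assumes that the target probabilities are compatible, meaning that some codebook produces them. They also observed that the probability constraint generally conflicts with the centroid condition for low distortion. Two questions remain. Which targets are compatible, and how much distortion does the constraint add?

The usual way to control the probabilities is to change the winner rule, by a conscience mechanism [4] or by adaptive activation regions [5]. With additive handicaps on the squared distances, any probabilities can be produced [6]. Less is known without handicaps. Pavone, Arsie, Frazzoli and Bullo [7] proved that equiprobable Voronoi diagrams exist for constant densities on a class of sets that includes the convex ones, and gave a counterexample on the line. Balzer [8] searched for such diagrams numerically.

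For unconstrained quantizers, the asymptotic distortion is given by Zador's theorem [9], [10], and the planar constant follows from Fejes Tóth's hexagon theorem [11]. The closest work to ours is that of Quattrocchi [12], who allows an arbitrary equiprobable winner rule. In the plane he found the limit for distortion exponents $1\le r<2$, and for all $r\ge1$ when the input is uniform on a bi-Lipschitz image of a disc. For nonuniform Hölder densities and $r\ge2$ he found the order of magnitude.

This paper answers both questions for large planar networks, when the input density lies between positive constants on a convex body. First, every target that comes from a continuous positive density is compatible, with no smoothness assumption on the input. Second, the weights can follow any homeomorphism that matches the two densities, while all but a small fraction of the cells have exactly their lattice neighbors as neighbors. Third, we find the sharp asymptotic distortion for every $r>0$ and show that a conscience mechanism cannot improve it. Finally, we show that the first conclusion is false in one dimension, and that exceptional neurons are unavoidable in general.

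## II. PROBLEM STATEMENT

### A. A planar network with target probabilities

Let $\Omega\subset\mathbb R^2=\mathbb C$ be compact and convex, with area $|\Omega|>0$. The input distribution $\mu$ has a measurable density $f_U$ on $\Omega$. The target distribution $\nu$ has a continuous density $f_X$ on $[0,1]^2$. Throughout the paper,
$$0<\underline f\le f_U,\ f_X\le\overline f<\infty. \tag{1}$$

A *reference map* is a homeomorphism $\Phi:[0,1]^2\to\Omega$ that carries $\nu$ to $\mu$. One always exists [13], and we fix one. For Hölder densities it can be taken bi-Lipschitz: map both domains to a disc by bi-Lipschitz maps of constant Jacobian and apply [14].

The network has $N=n^2$ neurons $\gamma\in\{1,\dots,n\}^2$. The lattice neighbors of $\gamma$ are $\gamma+\mathbf n_k$, where
$$\mathbf n_0,\dots,\mathbf n_5=(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1).$$
Divide $[0,1]^2$ into $N$ equal squares. Let $x_\gamma$ be the center of the square with index $\gamma$, and let the *target* $p_\gamma$ be its $\nu$-measure.

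A *codebook* consists of distinct weights $u_\gamma\in\Omega$. Neuron $\gamma$ wins on its Voronoi cell
$$V_\gamma=\{y\in\Omega:\ |y-u_\gamma|\le|y-u_{\gamma'}|\ \text{for all }\gamma'\}.$$

We call $V_\gamma$ *$\varepsilon$-hexagonal* if it lies in the interior of $\Omega$ and has exactly six neighboring cells, whose weights $y_0,\dots,y_5$ satisfy
$$|y_k-u_\gamma-he^{ik\pi/3}|\le\varepsilon|h|$$
for some $h\in\mathbb C$. If this holds with $y_k=u_{\gamma+\mathbf n_k}$, the neuron is *$\varepsilon$-regular*.

We seek codebooks with the following properties.

- **(P1)** $\mu(V_\gamma)=p_\gamma$ for every $\gamma$.
- **(P2)** Each $V_\gamma$ lies within $C/\sqrt N$ of $u_\gamma$, and distinct weights are at least $1/(C_\varepsilon\sqrt N)$ apart.
- **(P3)** All but $\varepsilon N$ neurons are $\varepsilon$-regular.
- **(P4)** $\max_\gamma|u_\gamma-\Phi(x_\gamma)|\le\varepsilon$. If $\Phi$ is bi-Lipschitz, this maximum is at most $C_\varepsilon/n$.

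Properties (P3) and (P4) are what we mean by topology preservation. The first is the adjacency condition of [3], imposed outside an exceptional set. For bi-Lipschitz $\Phi$, (P2) and (P4) make $x_\gamma\mapsto u_\gamma$ bi-Lipschitz on all neurons, with a constant independent of $n$.

### B. Distortion

For a codebook, a measurable winner rule $w$ and $r>0$, let
$$D_r=\int_\Omega|y-u_{w(y)}|^r\,d\mu(y).$$
Unless stated otherwise, $w$ is the nearest neighbor rule. Let $G_r=\int_H|y|^r\,dy$, where $H$ is a regular hexagon of unit area centered at $0$. In particular, $G_2=5/(18\sqrt3)$.

## III. RIBBON NETWORKS

We lay the hexagonal pattern in closed circular ribbons. The spacing doubles repeatedly toward both edges of a ribbon, and symmetry keeps all cell areas integral. The rest of $\Omega$ is covered by large cells, each shared by a small cluster of weights. Angles within a cluster divide its probability among its neurons, while the shape of the cluster moves probability to adjacent clusters. One fixed point argument adjusts everything at once.

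In this section lengths are multiplied by $\sqrt N$ and probabilities by $N$. Then $f_U$ and all $p_\gamma$ lie in $[\underline f,\overline f]$. The positive constants $c,C,c_i,C_i$, and those in $O(\cdot)$, depend only on $\underline f,\overline f$ and the shape of $\Omega$.

A large number $K$ is fixed first, depending on the same data. Given a small $\varepsilon$, we then fix, in order, the number $L$, the model square, and the numbers $B,\delta,\rho,\eta$ introduced below. Finally $N$ is taken large.

### A. Ribbons

Let $s_*=(2/\sqrt3)^{1/2}$ and $K=2^ms_*$. Start with $L+2$ consecutive horizontal rows of the hexagonal lattice of spacing $s_*$, whose cells have area one.

On each side add rows of spacing $2s_*,4s_*,\dots,K$. Each new site faces the midpoint of two consecutive sites of the preceding row. Finish each side with one more row of spacing $K$, aligned with the preceding row. Every added row is at a distance in $[K,K+3]$ from the preceding one. Number the rows $0,\dots,J$ from the bottom, and normalize their heights $t_j$ by $t_0=-t_1$.

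Every point on the line of a row is strictly closer to that row's sites than to all others. Since cells are convex, only consecutive rows interact. Between two rows at distance $g$, the cells receive the following areas:
$$
\begin{array}{ll}
sg/2 & \text{if both spacings are } s,\\[2pt]
sg/2+s^3/(8g)\ \text{ and }\ sg-s^3/(4g) & \text{if the spacings are } s \text{ and } 2s.
\end{array}\tag{2}
$$
In the second case, the bisector of $(s/2,0)$ and $(0,g)$ has height $g/2+(s\xi-s^2/4)/(2g)$ over $0\le\xi\le s$. It stays within $K/10$ of the midline.

Each expression in (2) has derivative at least $1/3$ in $g$. Working outward, we can therefore choose the distances so that the cells of row $j$ have an integer area $k_j$, for $1\le j\le J-1$.

The $L$ middle rows have $k_j=1$. In the other rows with $1\le j\le J-1$, we have $6\le k_j\le2K^2$, and each cell lies within $K$ of its site. Each of the two quadrants at such a site that face away from the middle rows contains cell area at least $K/8\ge3$.

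**Lemma III-A.1:** *For all large integers $M$ there is a continuous family $Y(\tau)$, $\tau\in[-1,1]$, of configurations on concentric rings $0,\dots,J$ with the following properties.*

1. *Every cell of ring $j$ has area $k_j$, for $1\le j\le J-1$.*
2. *These cells fill the region between two regular $M$-gons. Each polygon is a dilate, about the center, of its position at $\tau=0$, with area increased by $\tau\sqrt K$.*
3. *The map from the positions of all sites to the areas of these cells has a surjective derivative at $Y(\tau)$.*
4. *As $M\to\infty$, the configuration near each site tends to the straight one up to a rigid motion, and $Y(\tau)-Y(0)\to0$, uniformly.*

*Proof:* We use the standard fact that the area of a bounded Voronoi cell is a $C^1$ function of the sites. The gradient of the area of the cell of $y'$ with respect to another site $y$ is
$$-\frac{|F|}{|y-y'|}\,(m_F-y), \tag{3}$$
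where $F$ is their common edge, $|F|$ its length and $m_F$ its midpoint. This follows by differentiating the equation of the bisector.

Put $\kappa=2\pi/(MK)$ and send the site $(\xi,t)$ to $(R+t)(\sin\kappa\xi,\cos\kappa\xi)$. After subtracting $(0,R)$, this map extends smoothly in the parameters $(\kappa,\kappa R)$ to $(0,1)$, where it is the identity.

Near these parameter values, a cell of ring $j$ depends only on rings $j-1,j,j+1$. Reflections in the radial bisectors of ring $j$ preserve all three rings and act transitively on ring $j$. Hence all cells of ring $j$ have the same area.

Keep $t_0,t_1$ fixed and treat $t_2,\dots,t_J$ as unknowns. By (2), the $J-1$ area equations have a triangular Jacobian with nonzero diagonal at the straight configuration. The implicit function theorem gives heights that satisfy 1).

Rings $0$ and $1$ are separated by a regular $M$-gon of area $MR^2\tan(\pi/M)$. Set $R(0)=1/\kappa$, and define $R(\tau)$ by increasing this area by $\tau\sqrt K$. Rings $J-1$ and $J$ are also separated by a regular $M$-gon, whose area changes equally by 1). This proves 2). Since $R(\tau)-R(0)\to0$, we also obtain 4).

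Suppose a nonzero linear combination of the areas has zero gradient. Take a cell with a nonzero coefficient in the outermost ring $j$ that has one. Let $y$ be a site of ring $j+1$ whose cell shares an edge with it.

Each cell lies in the angular sector between its two radial bisectors. So the cell of $y$ shares edges with at most two cells of ring $j$. The corresponding vectors (3) are linearly independent. This is clear for one edge. For two edges, the midpoints in the straight configuration are distinct mirror images lying strictly below $y$, and independence persists for large $M$. The gradient with respect to $y$ is therefore nonzero, a contradiction. ◇

We call $Y(\tau)$ a *ribbon*. Rings $1,\dots,J-1$ form its *core*, and rings $0$ and $J$ are *passive*.

Beyond each passive ring of $Y(0)$ add a *collar* of $m_0$ aligned rings at successive distances $K$. The constant $m_0$ is chosen in Lemma III-B.1. A ribbon with its collars occupies an annulus. We take $M$ so large that each collar is locally a nearly square grid, and that each middle ring has at least $L/\varepsilon$ sites.

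For large $L$, the middle rings account for all but a fraction $\varepsilon$ of the width of the annulus. The available radii $MK/(2\pi)$ are less than $K$ apart. Hence concentric annuli, at mutual distances at least $K$, cover all but a fraction $C\varepsilon$ of any sufficiently large disc by cells of middle rings. Finitely many disjoint discs cover all but a fraction $\varepsilon$ of a square.

After enlarging this square, we obtain a *model square*. It contains finitely many annuli, at distance at least $K$ from each other and from its boundary. Cells of middle rings cover all but a fraction $C\varepsilon$ of it.

For each of its ribbons, let $E(\tau)$ be the pseudoinverse of the derivative in Lemma III-A.1, and put
$$Y(\tau,\zeta)=Y(\tau)+E(\tau)\zeta,\qquad\|\zeta\|_\infty\le\delta.$$
Here $\zeta$ has one coordinate for each core site $a$. Write $k_a$ for the integer of its ring. For small $\delta$,
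$$\big|\operatorname{area}(\text{cell of }a)-k_a-\zeta_a\big|\le\delta/2. \tag{4}$$

### B. Layout in the input space

Let $\omega_n$ be the supremum of the diameters of the preimages under $\Phi$ of sets of diameter at most $2B$. In our units $\omega_n=o(n)$, and $\omega_n$ is bounded if $\Phi$ is bi-Lipschitz. Put $S=\lceil(L+\omega_n)/\varepsilon\rceil$.

Cut each lattice axis into intervals of length between $S$ and $2S$. This divides the neurons into *blocks*. The image under $\Phi$ of the rectangle of a block is a *tile*. Each tile is connected, and its $\mu$-measure is the sum of the targets in its block. A set of diameter at most $2B$ meets at most four tiles. For large $N$, the targets in a block differ from their mean $\bar p$ by at most $\eta$.

Consider a square grid of side $B$. Call a grid square $Q$ *good* if it lies in one tile and
$$\int_Q|f_U-f_Q|\le\eta, \tag{5}$$
where $f_Q$ is the mean of $f_U$ on $Q$.

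Good squares cover all but a fraction $C\varepsilon$ of $\Omega$ for large $N$. Indeed, a square meeting two tiles has its preimage within $\varepsilon S$ of a block boundary. The fraction of squares that cross $\partial\Omega$ or violate (5) tends to zero, because grid averages converge to $f_U$ in $L^1$ in the original units.

Fill each good square, up to a fraction $\varepsilon$, with copies of the model square scaled by $(\bar p/f_Q)^{1/2}$. This is possible for large $B$. Add a maximal $K$-separated set among the points at distance at least $K$ from the annuli and from the complement of $\Omega$.

These added points and the collar sites are the *active* centers. Active and passive centers together are called *coarse*. Write $z_a$ for any coarse or core center, taken at $\tau=0$, $\zeta=0$.

Every coarse center is at least $cK$ from all other centers and from $\partial\Omega$. Every point of $\Omega$ is within $C_1K$ of a center. Near the boundary, this follows by contracting $\Omega$ toward an inscribed disc and using maximality.

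Define *reference cells* $W_a\subset\Omega$ by minimizing
$$d_a^0(y)=\begin{cases}|y-z_a|-1,&a\text{ active},\\ |y-z_a|,&\text{otherwise}.\end{cases}$$
They are star-shaped about their centers and overlap in null sets. The circle through a passive ring belongs to that ring's cells, with a distance margin $cK$. Thus the core cells lie between the two passive circles, and no center outside the ribbon has a cell that enters this region.

Two coarse centers are *near* if their distance is at most $3C_1K$. We take $C_1$ large enough to include grid neighbors in the collars and passive rings.

A near pair $a,b$ is a *gate* if at least one of them is active and every other center is at distance at least $\frac12|z_a-z_b|+c_0K$ from their midpoint. Choose an active end of each gate as its *owner*.

For each ribbon, also join one inner passive center to one outer passive center by a *bridge*, owned by the inner one. Gates and bridges form a graph of bounded degree on the coarse centers.

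**Lemma III-B.1:** *For suitable $c_0$ and $m_0$, independent of $K$, every near pair is joined by a path of at most $C$ gates. The graph is connected. Each tile has a tree in the graph that lies within $CK$ of the tile and contains every coarse center whose reference cell meets the tile. Each edge belongs to at most four of these trees.*

*Proof:* Suppose a near pair of active centers, at distance $\ell$, is not a gate. Then some other center $z$ satisfies
$$|z-z_a|^2+|z-z_b|^2\le\ell^2+Cc_0K^2.$$
Both terms are at least $c^2K^2$. For small $c_0$, both are therefore at most $\ell^2-c^2K^2/2$. Replace the pair by these two shorter pairs and repeat. The recursion has bounded depth, and it produces the required path unless it meets a center that is not active.

In that case, or if the original pair contains a passive center, the pair lies within $CK$ of a passive ring. The core is thicker than $3C_1K$ for large $K$. So for large $m_0$ both centers lie in the same collar or its passive ring. Join them along the nearly square grid, avoiding edges with two passive ends. These grid edges are gates.

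The reference cells meeting a connected set form a connected family under intersection. Intersecting coarse cells are near. Core cells meet only cells of their own ribbon, whose passive centers are connected by gates and its bridge. Applying this to $\Omega$ proves connectivity. Applying it to a tile gives a connected subgraph within $CK$ of the tile, and we take a spanning tree.

A bridge is used only by the tile containing its ribbon. A gate is used by at most four tiles once $B\ge CK$. ◇

### C. Allocation of the neurons

We now assign each neuron to a center. Let $P_a$ be the sum of the targets assigned to $a$.

Each core center receives $k_a$ neurons from the block of its tile. By (5), the core of a ribbon has measure within $\eta$ of $\bar p\sum k_a$. Its passive cells also lie in the tile, so there are enough neurons.

We make this choice as follows. Cut the $L$ middle rings of each ribbon into $L\times L$ lattice parallelograms, leaving fewer than $L$ columns over. Cut each block into $L\times L$ sub-blocks, leaving a fraction at most $2L/S$ over. Assign sub-blocks to parallelograms, preserving adjacency and orientation, until one supply is exhausted. Fill the remaining core places arbitrarily.

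For a set $A$ of coarse centers, let $\partial A$ be the set of edges with exactly one end in $A$. Let $\widehat A$ consist of $A$ and the core centers of all ribbons whose bridge is owned by a member of $A$.

**Lemma III-C.1:** *The remaining neurons can be assigned to coarse centers within $CK$ of their tiles so that, for every $A$,*
$$\Big|\sum_{a\in\widehat A}\big(\mu(W_a)-P_a\big)\Big|\le C\,|\partial A|. \tag{6}$$

*Proof:* Fix a tile $T$, and give each vertex $a$ of its tree the quota $\mu(W_a\cap T)$. For each ribbon in $T$, add to the quota of its bridge's owner the measure of the core minus the targets already assigned to the core. For small $\eta$ this correction has size at most one, so all quotas are nonnegative. Their sum is exactly the sum of the block's remaining targets.

List the vertices in depth-first order, and list the remaining neurons in any order. Cut the second list so that every partial sum of assigned targets is within $\overline f$ of the corresponding partial sum of quotas, with equality at the end.

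The total error on $A$ is at most $\overline f$ times the number of consecutive pairs of vertices separated by $A$. A depth-first tour uses each edge twice, so this number is at most twice the number of tree edges in $\partial A$. Sum over the tiles and use Lemma III-B.1. ◇

Taking $A=\{a\}$ shows that every coarse center receives between $cK^2$ and $CK^2$ neurons.

### B′. Weights and exact probabilities

The weights depend on three groups of parameters:

- a number $\tau\in[-1,1]$ for each gate and each bridge;
- a vector $\zeta$ with $\|\zeta\|_\infty\le\delta$ for each ribbon;
- an angle $g_\gamma$ for each neuron that shares its center with others.

First move each ribbon to $Y(\tau,\zeta)$, using the parameter of its bridge. A neuron that is alone at its center takes that center as its weight. Every other center is replaced by a cluster, whose diagram is close to a fan, as in the limit Voronoi diagrams of [15].

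Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. For a center with $k$ neurons, take a smooth convex curve around it with support function $\sigma(\theta)$. Take directions $\theta_i=\theta_0+g_1+\dots+g_i$, where
$$g^-\le g_i\le g^+,\qquad g_1+\dots+g_k=2\pi. \tag{7}$$
The weight of the $i$th neuron is the intersection of the tangents with outer normals $\mathbf e(\theta_{i-1})$ and $\mathbf e(\theta_i)$. The weights are thus the vertices of a circumscribed polygon. The data are chosen as follows.

*Core centers:* $\sigma=\rho$, $g^-=1/(4K^2)$ and $g^+=\pi-g^-$. The direction $\theta_0$ is radial and points toward the middle rings.

*Passive centers:* $\sigma=\rho$, $\theta_0=0$, $g^-=c_3/K^2$ and $g^+=C_3/K^2$.

*Active centers:* $\theta_0$ and $g^\pm$ are as for passive centers, and
$$\sigma_a(\theta)=1+\sum_b\tau_{ab}\,\beta(\theta-\theta_{ab}). \tag{8}$$
The sum runs over the gates owned by $a$, and $\theta_{ab}$ is the direction of $z_b-z_a$. The smooth bump $\beta\ge0$ is supported in $[-c_1,c_1]$ and is a positive constant on the middle half. Its height is so small that $|\sigma_a-1|\le1/4$ and $|\sigma_a''|\le1/4$. The radius of curvature then lies in $[1/2,3/2]$.

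For small $c_3$ and large $C_3$, all constraints (7) are feasible. The parameters range over a compact convex set $\Pi$. The weights are always distinct, so each $\mu(V_\gamma)$ is continuous on $\Pi$.

Active clusters lie within distance $2$ of their centers. By taking $M$ large and $\delta,\rho$ small, we keep every other weight within $1/K$ of its original center $z_a$. Let $U_a$ be the union of the cells of the neurons assigned to $a$, and put
$$e_a=\mu(U_a)-P_a.$$

**Lemma III-B′.1:** *The following statements hold everywhere on $\Pi$.*

1. *If $a$ is a core center and $\zeta_a=\pm\delta$, then $\pm e_a>0$.*
2. *If $g_\gamma=g^-$, then $\mu(V_\gamma)<p_\gamma$. If $g_\gamma=g^+$, then $\mu(V_\gamma)>p_\gamma$.*

*Proof:* Consider first a core center, and measure areas in model units. The passive circles still shield the core from outside weights. As $\rho\to0$, the set $U_a$ converges in measure to the cell of $a$ in $Y(\tau,\zeta)$. The individual cells converge to its intersections with the sectors $[\theta_{i-1},\theta_i]$. The convergence is uniform, since there are finitely many model ribbons and their parameters are compact.

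A set of model area $\alpha$ in a good square has measure within $\eta$ of $\bar p\alpha$. Also $|P_a-k_a\bar p|\le k_a\eta$. Thus (4) gives 1) for small $\rho$ and $\eta$.

A core cell lies within $2K$ of its site, so a sector of angle $g^-$ contains area at most $1/2$. A sector of angle $\pi$ inside $[\theta_0,\theta_0+2\pi]$ contains one of the two quadrants facing away from the middle rings, and hence area at least $2$. An admissible sector of angle $g^+$ therefore contains area at least $3/2$. This proves 2) at core centers.

Now consider a coarse center. Among the vertices of a convex polygon, a given vertex is nearest on its whole outer normal cone. So $V_\gamma$ contains a sector of angle $g_\gamma$ and radius $cK$.

On the other hand, $V_\gamma$ lies within $CK$ of the center and between the perpendicular bisectors of the two polygon edges at $u_\gamma$. Their directions differ by $g_\gamma$, and the edge midpoints are at most $Cg^+$ apart. Hence
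$$cK^2g_\gamma\le\mu(V_\gamma)\le CK(Kg_\gamma+g^+).$$
Choose $C_3$ large, $c_3$ small, and then $K$ large. This gives 2). ◇

The net measure that $a$ takes from $b$, relative to the reference cells, is
$$\Delta_{ab}=\mu(U_a\cap W_b)-\mu(U_b\cap W_a).$$
It vanishes unless $a,b$ are near coarse centers or belong to the same ribbon.

**Lemma III-B′.2:** *The following statements hold everywhere on $\Pi$.*

1. *If a near pair is not a gate, then $|\Delta_{ab}|\le C$.*
2. *If $a$ owns the gate $\{a,b\}$ and $\tau_{ab}=\pm1$, then $\pm\Delta_{ab}\ge cK$.*
3. *In each ribbon, the sum of $|\Delta_{ab}|$ over core $a$ and passive $b$ is at most $C\sqrt K$. If its bridge has $\tau=\pm1$, then $\pm\sum\Delta_{ab}\ge c\sqrt K$, where $a$ runs over the core and $b$ over the outer passive ring.*

*Proof:* Call $a$ a *contender* at $y$ if $|y-z_a|\le\min_b|y-z_b|+4$. This holds whenever $y\in U_a\cup W_a$.

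Let $a$ own a gate $\{a,b\}$ of length $\ell$. Consider $y=z_a+t\mathbf e(\theta)$ with $|\theta-\theta_{ab}|\le c_1$. For any center $z$, the difference $|y-z|-|y-z_a|$ is nonincreasing in $t$.

At $t=\ell/2+c_1K$, the point $y$ is within $Cc_1K$ of the midpoint of the gate. For small $c_1$, every third center is then farther than $z_a$ by at least $c_0K/2$. This remains true for smaller $t$. The identity
$$|y-z_b|^2-|y-z_a|^2=\ell\big(\ell-2t\cos(\theta-\theta_{ab})\big)$$
shows that $z_b$ is closer than $z_a$ by $cK$ for $t\ge\ell/2+c_1K$, and farther by $cK$ at $t=\ell/2-c_1K$.

Consequently, at a point where two coarse centers are contenders, the only bump in their support functions that can be nonzero in the direction of that point belongs to the gate joining them.

Such a point $y$ is at least $cK$ from both centers. For an active one, the distance $d_a(y)$ to its cluster is therefore $|y-z_a|-\sigma_a(\theta)+O(1/K)$. For a passive one it is $|y-z_a|+O(1/K)$. Thus, with $a$ the owner,
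$$d_a-d_b=d_a^0-d_b^0-\tau_{ab}\,\beta(\theta-\theta_{ab})+O(1/K), \tag{9}$$
where the bump is absent if the pair is not a gate.

Within $CK$ of the pair, the set $\{|d_a^0-d_b^0|\le C/K\}$ has area $O(1)$. Indeed, it lies within $O(1)$ of the bisector, where the derivative of $d_a^0-d_b^0$ in the direction of $z_b-z_a$ is at least $c$. This proves 1). For a gate, it also bounds by $C$ the measure transferred against the sign of $\tau_{ab}$.

Now let $\tau_{ab}=\pm1$, and take a ray in the middle half of the bump's support. On $|t-\ell/2|\le c_1K$, the function $d_a^0-d_b^0$ is 2-Lipschitz and passes from below $-cK$ to above $cK$. No third center contends there. By (9), a set of length at least $c$ on the ray is transferred according to the sign of $\tau_{ab}$.

These sets have total area at least $cK$. They lie in $\Omega$, because by convexity the midpoint of the gate is at least $cK$ from $\partial\Omega$, and $c_1$ is small. This proves 2) for large $K$.

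For $\zeta=0$ and unsplit ribbon sites, the exchange between the core and either passive ring is the region between two nested polygons. By Lemma III-A.1 it has model area $|\tau|\sqrt K$ and the stated direction. For small $\delta,\rho$, the actual exchanges differ from these by total measure at most one. This proves 3). ◇

We can now state the main result.

**Theorem III-B′.3:** *Under the assumptions of Section II-A, there is a constant $C$, depending only on $\Omega,\underline f,\overline f$, with the following property. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently large $n$, some codebook satisfies (P1)–(P4).*

*For equal targets and every sufficiently large $N$, square or not, some codebook satisfies (P1) and (P2) and has at least $(1-\varepsilon)N$ cells that are $\varepsilon$-hexagonal.*

*Proof:* Define a continuous vector field $F$ on $\Pi$. Its component is $e_a$ for $\zeta_a$, and $\mu(V_\gamma)-p_\gamma$ for $g_\gamma$. For the parameter of an edge $\{a,b\}$ owned by $a$, it is $e_a-e_b$.

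By Brouwer's theorem, the map $\mathbf q\mapsto\operatorname{Proj}_\Pi(\mathbf q-F(\mathbf q))$ has a fixed point. As in [16], this point satisfies
$$F(\mathbf q)\cdot(\mathbf q'-\mathbf q)\ge0\qquad\text{for all }\mathbf q'\in\Pi. \tag{10}$$
We show that every solution of (10) satisfies (P1).

*Core centers.* If $e_a>0$, then (10) forces $\zeta_a=-\delta$, contrary to Lemma III-B′.1. The case $e_a<0$ is symmetric. Hence $e_a=0$.

*Coarse centers.* The remaining $e_a$ sum to zero. Suppose that $A=\{a:e_a>0\}$ is nonempty. Let $\partial A$ contain $n_1$ gates and $n_2$ bridges. Since the graph is connected, $n_1+n_2>0$. By (10), an edge of $\partial A$ has $\tau=-1$ if its owner is in $A$, and $\tau=1$ otherwise. We have
$$0<\sum_{a\in\widehat A}e_a=\sum_{a\in\widehat A}\big(\mu(W_a)-P_a\big)+\sum_{a\in\widehat A,\ b\notin\widehat A}\Delta_{ab}. \tag{11}$$

By (6), the first sum on the right is at most $C(n_1+n_2)$.

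By Lemma III-B.1, every near pair separated by $A$ lies within $CK$ of a gate of $\partial A$. There are therefore at most $Cn_1$ such pairs. By Lemma III-B′.2, pairs of coarse centers contribute at most $(C-cK)n_1$ to (11).

Call a ribbon *mixed* if one of its passive rings meets both $A$ and its complement. Such a ring contains a separated near pair. So at most $Cn_1$ ribbons are mixed, and the core of each contributes at most $C\sqrt K$.

In any other ribbon, the core and the inner passive ring lie on the same side of $\widehat A$. The core contributes zero if the bridge is not in $\partial A$, and at most $-c\sqrt K$ if it is.

The right side of (11) is therefore at most
$$(C\sqrt K-cK)\,n_1+(C-c\sqrt K)\,n_2.$$
This is negative for large $K$, a contradiction. Hence every $e_a$ vanishes.

*Individual neurons.* Within a cluster, the errors $\mu(V_\gamma)-p_\gamma$ now sum to zero. Suppose that $\gamma$ has positive error and $\gamma'$ has negative error. By Lemma III-B′.1, $g_\gamma>g^-$ and $g_{\gamma'}<g^+$. Moving a small angle from $\gamma$ to $\gamma'$ then contradicts (10). This proves (P1).

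Every input is within $CK$ of a weight, and $K$ does not depend on $\varepsilon$. The possible clusters form a compact family, independent of $N$, of polygons with distinct vertices. Different clusters are at least $c$ apart. This proves (P2).

Every weight is within $CK$ of the tile of its neuron. Tiles have diameter $o(n)$, and bounded diameter if $\Phi$ is bi-Lipschitz. This proves (P4).

Cells of middle rings carry all but $C\varepsilon N$ of the measure, so all but $C\varepsilon N$ neurons lie in middle rings. Leftover columns and leftover parts of blocks account for at most $C\varepsilon N$ of these. The borders of the parallelograms account for at most $4N/L\le\varepsilon N$. For large $M$ and small $\delta,\rho$, all the others are $\varepsilon$-regular. Running the construction with $\varepsilon/C$ gives (P3).

For equal targets and arbitrary $N$, use one block containing all neurons, with tile $\Omega$, and omit the sub-blocks. The rest of the proof is unchanged. ◇

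**Remark III-B′.4:** The field $F$ is the expectation of a function of the winning index alone. Once the layout is fixed, it defines a projected learning law driven only by winners, as in [1]. The proof shows that every equilibrium of the averaged law has exactly the target probabilities. It does not show that the law converges.

## IV. DISTORTION RESULTS

### A. The sharp constant

We return to the original units. The image of Lebesgue measure under $\Phi$ has density $\lambda=f_U/(f_X\circ\Phi^{-1})$.

**Theorem IV-A.1:** *Make the assumptions of Section II-A, and let $r>0$.*

1. *There is a sequence of codebooks, independent of $r$, that satisfies (P1) for all large $n$, satisfies (P3) with $\varepsilon\to0$, and has $\max_\gamma|u_\gamma-\Phi(x_\gamma)|\to0$ and*
$$N^{r/2}D_r\to G_r\int_\Omega f_U\,\lambda^{-r/2}. \tag{12}$$
*No sequence with $\max_\gamma|u_\gamma-\Phi(x_\gamma)|\to0$ has a smaller lower limit, whatever its winner rule.*

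2. *Let $D_r^*(N)$ be the infimum of $D_r$ over $N$-point codebooks whose Voronoi cells all have probability $1/N$. Then*
$$\lim_{N\to\infty}N^{r/2}D_r^*(N)=G_r\int_\Omega f_U^{\,1-r/2}. \tag{13}$$
*The limit is unchanged if all equiprobable winner rules are allowed. For $r=2$ it equals $5|\Omega|/(18\sqrt3)$, whatever the density.*

*Proof:* For the upper bounds, apply Theorem III-B′.3 with $\varepsilon$ tending to zero slowly. Let $f_N$ be the function obtained by averaging $f_U$ over each cell. The cell diameters tend to zero, so $f_N\to f_U$ in $L^1$.

By (P2), $\sqrt N\,|y-u_{w(y)}|$ is bounded independently of $\varepsilon$. We may therefore replace $f_U$ by $f_N$ and discard the exceptional cells, changing $N^{r/2}D_r$ by $o(1)$. On each remaining cell,
$$\int_{V_\gamma}|y-u_\gamma|^r\,dy=(G_r+o(1))\,|V_\gamma|^{1+r/2}.$$
By (P1), $N|V_{w(y)}|=Np_{w(y)}/f_N(y)$. This function is bounded and converges in measure to $1/\lambda$. We obtain (12), and the upper bound in (13) with $\lambda=f_U$.

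The lower bound is a standard localization of Fejes Tóth's theorem [11]. That theorem states that, for a square $Q$, points $y_1,\dots,y_k$ and a nondecreasing function $\psi$,
$$\int_Q\psi\big(\min_i|y-y_i|\big)\,dy\ge k\int_{H'}\psi(|y|)\,dy,$$
where $H'$ is a centered regular hexagon of area $|Q|/k$.

In 1), the empirical measure of the weights converges weakly to $\lambda\,dy$. In 2), we may pass to a subsequence with $D_r\to0$. By equiprobability, the empirical measure is then the law of $u_{w(y)}$, so it converges to $\mu$. In that case put $\lambda=f_U$.

Fix a square $Q\subset\Omega$, with means $f_Q$ and $\lambda_Q$. Take $\psi(t)=\min(\sqrt N\,t,R)^r$, where $R$ exceeds the circumradius of a regular hexagon of area $1/\inf\lambda$. Only weights within $R/\sqrt N$ of $Q$ matter, and their number is $(\lambda_Q|Q|+o(1))N$. Hence
$$\liminf N^{r/2}\int_Q|y-u_{w(y)}|^r\,d\mu\ \ge\ G_r\,f_Q\,\lambda_Q^{-r/2}|Q|-R^r\int_Q|f_U-f_Q|.$$
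Sum over the squares of a grid that lie in $\Omega$, and let the mesh tend to zero. ◇

### B. Failure in one dimension

On the line, the compatibility assumption of [1] is a real restriction, even for large networks and continuous positive densities.

Let $u_1<\dots<u_N$ have equiprobable cells in $[0,1]$, of lengths $\ell_i=O(1/N)$. For $1<i<N$,
$$\ell_i=\tfrac12(u_i-u_{i-1})+\tfrac12(u_{i+1}-u_i).$$
The alternating sum telescopes, so $\sum_i(-1)^{i-1}\ell_i=O(1/N)$.

Now take the distribution whose quantile function $q$ has $q(0)=0$ and
$$q'(t)=1+\tfrac14\sum_{k\ge1}2^{-k/2}\sin(2^k\pi t).$$
Its density is continuous and positive. For $N=2^j$, orthogonality gives
$$\sum_i(-1)^{i-1}\ell_i=\int_0^1q'(t)\operatorname{sign}\sin(N\pi t)\,dt=\frac1{2\pi\sqrt N}.$$
Thus no equiprobable nearest neighbor quantizer exists when $N$ is a large power of two.

### C. The need for exceptional neurons

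Suppose that (P3) and the first bound in (P4) hold with $\varepsilon\to0$. Suppose also that the weights of all lattice neighbors stay within $C/n$ of each other, for a fixed $C$. Under (P2), this would follow if all lattice neighbors had adjacent cells.

The piecewise affine interpolants of the weights are then uniformly Lipschitz and converge to $\Phi$. By (P3), the operator $\partial_2-e^{i\pi/3}\partial_1$ applied to them tends to zero in $L^1$. Hence $\Phi$ is a holomorphic function of $x_1+e^{i\pi/3}x_2$. For equal targets, this forces $\log f_U$ to be harmonic.

So, in general, nearly regular hexagons rule out perfect adjacency, and the constant in (P4) must depend on $\varepsilon$. A similar conformality obstruction is known for companding quantizers [10].

## V. CONCLUSIONS

For planar input densities between positive constants on a convex body, large nearest neighbor networks can produce exactly the probabilities prescribed by any continuous positive target density. They can do so while preserving topology in the sense of (P3) and (P4), and with the least asymptotic distortion allowed by the reference map. For equiprobable quantization, changing the winner rule gives no asymptotic gain. A learning law that provably converges to these codebooks, and the sharp constant in dimensions above two, are not obtained here.

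## REFERENCES

[1] J. Choi and R. Horowitz, "Topology preserving neural networks that achieve a prescribed feature map probability density distribution," *Proc. American Control Conference*, 2005.

[2] T. Kohonen, *Self-Organizing Maps*. Springer, 1995.

[3] T. Martinetz and K. Schulten, "Topology representing networks," *Neural Networks*, vol. 7, pp. 507–522, 1994.

[4] D. DeSieno, "Adding a conscience to competitive learning," *Proc. IEEE International Conference on Neural Networks*, 1988.

[5] M. M. Van Hulle, *Faithful Representations and Topographic Maps*. Wiley, 2000.

[6] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, pp. 61–76, 1998.

[7] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, "Equitable partitioning policies for mobile robotic networks," arXiv:0903.5267, 2009.

[8] M. Balzer, "Capacity-constrained Voronoi diagrams in continuous spaces," *Proc. International Symposium on Voronoi Diagrams*, 2009.

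[9] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[10] A. Gersho, "Asymptotically optimal block quantization," *IEEE Transactions on Information Theory*, vol. 25, pp. 373–380, 1979.

[11] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd ed. Springer, 1972.

[12] F. Quattrocchi, "Asymptotics for optimal empirical quantization of measures," arXiv:2408.12924, 2024.

[13] J. C. Oxtoby and S. M. Ulam, "Measure-preserving homeomorphisms and metrical transitivity," *Annals of Mathematics*, vol. 42, pp. 874–920, 1941.

[14] B. Dacorogna and J. Moser, "On a partial differential equation involving the Jacobian determinant," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, pp. 1–26, 1990.

[15] R. Lindenbergh, W. van der Kallen, and D. Siersma, "Configuration spaces and limits of Voronoi diagrams," *Banach Center Publications*, vol. 62, 2004.

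[16] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.
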